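# Every Upper Semicomputable Real Is the Optimal Observer Rate of a Switched Linear System with Two Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which exponential rates can be guaranteed by observers for switched linear differential-algebraic equations (DAEs) with finitely many regular modes and rational coefficients. The observer knows the switching signal, and the guarantee must hold for all signals with dwell times in $[a,b]$, where $0<a<b$ are rational. In this setting the uniform interval-detectability condition of Tanwani and Trenn is necessary as well as sufficient, and their observer, with exact local estimates, comes arbitrarily close to the optimal rate. We prove that the finite values of this rate are exactly the upper semicomputable reals, so the rate need not be computable. Each value occurs for a switched ordinary differential equation with two modes, a scalar output and fixed dimension, which is observable under every periodic signal of the class. For systems of this size, detectability and observability over the class are undecidable, and the number of switches needed in a detectability interval has no computable bound. The construction of rates and the undecidability of detectability also hold under a rational minimum dwell time and under arbitrary switching.

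## 1. Introduction

In a switched system, the information about the state may be spread over many modes, none of which is detectable on its own. For switched differential-algebraic equations (DAEs), part of it can be carried by Dirac impulses at the switching times. An observer therefore has to combine data from several switches. Its designer needs to know how many switches are required and what rate of convergence can be expected. This article shows that neither question has a general algorithmic answer.

Tanwani and Trenn (2019) call a switched DAE detectable on an interval if the solutions with zero output contract over that interval. They prove that a uniform version of this property implies detectability, and they construct an observer which corrects a system copy at the end of each such interval. Their results concern one switching signal, with the intervals given. We keep the assumption that the observer knows the signal, but ask for a guarantee covering a class of signals, such as all those with dwell times in $[a,b]$.

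Results on related questions suggest that such guarantees should be computable. In discrete time, observability under all mode sequences is decidable (Babaali and Egerstedt, 2003). So are observability and detectability under data losses constrained by an automaton (Jungers et al., 2018). De Santis et al. (2009) reduce detectability of switched ordinary differential equations (ODEs) to stability of a system with guards. For switched ODEs without output, the worst-case growth rate is approached from above by norms of transition matrices and from below by periodic signals (Berger and Wang, 1992), so it can be computed to any accuracy. The obstructions known there concern the boundary of stability. Whether the rate is nonpositive is undecidable, in discrete time (Blondel and Tsitsiklis, 2000) and in continuous time (arXiv:2612.44214). Also, all periodic signals may give decay although the system is not uniformly asymptotically stable (Morris, 2025).

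The contribution of this article is to show that, once there is an output, even approximation is impossible. For rational data and dwell times in any fixed rational interval $[a,b]$ with $0<a<b$, however narrow, we obtain the following.

- The finite optimal rates are exactly the infima of computable sequences of rationals (Theorem 11). The interval test of Tanwani and Trenn produces such a sequence (Proposition 6), and there is no further restriction.
- No algorithm distinguishes systems whose state can be reconstructed in finite time from systems whose optimal rate is at least $1$. Among the former, neither the length of the detectability intervals nor the unavoidable peak error has a computable bound (Theorem 12 and Corollary 13).

The examples are switched ODEs with two modes and one output, in a dimension that is fixed but large. They can be modified so that the output consists of Dirac impulses only. The following example shows the underlying mechanism.

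**Example 1.** Let $\dot x=0$, $y=x_3$ on $[0,t_1)\cup[t_2,t_3)$, and let
$$\dot x_1=0,\qquad \dot x_2=-2x_1,\qquad \dot x_3=x_2,\qquad y=0\qquad\text{on }[t_1,t_2).$$
With $\tau=t_2-t_1$, the output vanishes if and only if $x_3(0)=0$ and $x_2(0)=\tau x_1(0)$. For a fixed signal these are linear equations. However, a nonzero state is hidden by *some* $\tau\in[a,b]$ if and only if $x_3=0$, $x_1\ne0$ and $a\le x_2/x_1\le b$. A bound on the dwell time thus becomes an inequality test on the state.

We use such tests to run programs in the zero-output dynamics of two linear modes. This embedding is the main new step. The programs themselves use known ideas. Coding stacks by affine maps goes back to Moore (1990), and Blondel et al. (2001) applied it to stability problems. Arbitrary initial configurations are handled by the recursion of Hooper (1966), in a reversible form close to Kari and Ollinger (2008) and Cassaigne et al. (2017), with the history record of Bennett (1973). Periodicity is excluded by a device of Kari (1996). The form of Theorem 11, and the idea of letting a machine rule out frequencies that are too large, follow the characterization of entropies of multidimensional shifts by Hochman and Meyerovitch (2010).

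Section 2 fixes the setting, and Section 3 relates optimal rates to interval-detectability. Section 4 contains the embedding and Section 5 the main results. The programs are constructed in the Appendix.

## 2. Preliminaries

### 2.1. Switched DAEs

We consider
$$E_\sigma\dot x=A_\sigma x,\qquad y=C_\sigma x, \tag{1}$$
with finitely many modes $(E_p,A_p,C_p)$. Each is regular, that is, $\det(sE_p-A_p)\not\equiv0$. Known inputs are omitted because they cancel in the estimation error. The signal $\sigma$ is piecewise constant and right-continuous, and its switching times $0<t_1<t_2<\cdots$ do not accumulate. With $t_0=0$, the dwell times are the differences $t_{k+1}-t_k$. A *standard class* of signals is one of the following.

- $\Sigma[a,b]$, for rational $0<a<b$: the signals with infinitely many switches and all dwell times in $[a,b]$.
- $\Sigma[a,\infty)$, for rational $a\ge0$: the signals with finitely or infinitely many switches and all dwell times at least $a$. The case $a=0$ is arbitrary switching.

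Solutions are piecewise-smooth distributions with arbitrary initial value $x(0^-)$, and $|\cdot|$ is the Euclidean norm. A solution is *silent* on an interval if its output, including Dirac impulses, vanishes there.

We need the following facts (Tanwani and Trenn, 2019, Section 4.1 and Appendices A, B). Each mode $p$ has matrices $\Pi_p$, $A_p^{\rm diff}$ and a subspace $\mathcal W_p$, obtained by rational linear algebra, such that if $p$ is active on $[t_k,t)$, then
$$x(t^-)=e^{A_p^{\rm diff}(t-t_k)}\Pi_p\,x(t_k^-),\qquad y_{[t_k,t)}=0\iff x(t_k^-)\in\mathcal W_p. \tag{2}$$
For an ODE mode, $\Pi_p=I$, $A_p^{\rm diff}=A_p$, and $\mathcal W_p$ is the usual unobservable subspace.

For a given $\sigma$, system (1) is *observable* if every solution silent on $[0,\infty)$ has $x(0^-)=0$. It is *detectable* if these solutions satisfy $|x(t^+)|\le\beta(|x(0^-)|,t)$ for some class-$\mathcal{KL}$ function $\beta$. Such functions are taken to be continuous.

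An interval $[t_j,t_k)$ is a *detectability interval* if the solutions silent on it satisfy $|x(t^+)|\le\beta(|x(t_j^-)|,t-t_j)$ there, for some $\beta\in\mathcal{KL}$ with $\beta(r,t_k-t_j)<r$ for $r>0$. The system is *uniformly interval-detectable* if $[0,\infty)$ has a partition into such intervals with $\beta(r,t_k-t_j)\le\alpha r$ and $\beta(r,0)\le Mr$, for common constants $\alpha<1$ and $M$. This implies detectability (Tanwani and Trenn, 2019, Proposition 8).

### 2.2. Semicomputable numbers and affine programs

A real number is *upper semicomputable* if it is the infimum of a computable sequence of rationals. Some of these numbers cannot be computed to arbitrary accuracy (Specker, 1949).

**Definition 2.** An *affine program* in dimension $d$ is a list of instructions $(P_i,g_i,w_i)$, $i=1,\dots,m$. The guard $P_i$ is the part of a closed rational box in $[0,1]^d$, possibly degenerate, on which one further rational affine function is nonnegative. The map $g_i$ is a rational affine bijection of $\mathbb R^d$, and the weight $w_i$ is a positive rational.

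A *run* is a finite or infinite sequence with $z_k\in P_{i_k}$ and $z_{k+1}=g_{i_k}(z_k)$. Its length is the number of instructions executed. The weight of a finite run is the product of their weights.

**Lemma 3.** *If arbitrarily long runs start in a closed set $Z$, then an infinite run starts in $Z$.*

**Proof.** Pass to a subsequence along which $z_0$ converges and each $i_k$ is eventually constant. The guards are closed and the maps are continuous, so the limit is a run. ∎

## 3. Detectability and optimal rates

**Definition 4.** An *observer* is any rule which forms an estimate $\widehat x(t^-)$ from the whole signal $\sigma$, an initial guess $\widehat x_0$ and the output on $[0,t)$. It has *rate* $\mu$ on a class $\Sigma$ if, for some constant $c$,
$$|\widehat x(t^-)-x(t^-)|\le c\,e^{\mu t}\,|\widehat x_0-x(0^-)|$$
for all $\sigma\in\Sigma$, all $t>0$ and all initial values and guesses. The *optimal rate* $\lambda^*=\lambda^*(\Sigma)$ is the infimum of the rates of all observers.

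No linearity or bound on memory is imposed. Negative rates mean convergence. Put
$$\omega(t)=\sup\{|x(t^-)| : \sigma\in\Sigma,\ x\text{ silent on }[0,t),\ |x(0^-)|\le1\}.$$

**Lemma 5.** *In the worst case, every observer amplifies the initial error at time $t$ by a factor of at least $\omega(t)$, and one observer attains this bound for all $t$. Hence $\lambda^*=\inf\{\mu:\sup_t e^{-\mu t}\omega(t)<\infty\}$.*

**Proof.** Let $x$ be silent on $[0,t)$ and let $\widehat x_0=0$. The solutions $x$ and $-x$ produce the same estimate, so one of the two errors is at least $|x(t^-)|$.

Conversely, the output on $[0,t)$ determines $x(0^-)$ modulo the subspace of initial values of silent solutions. Take the compatible initial value nearest to $\widehat x_0$ and propagate it. The resulting error is a silent solution whose initial value is an orthogonal projection of $\widehat x_0-x(0^-)$. ∎

The correction in this proof is that of Tanwani and Trenn (2019, Theorem 13). With exact local estimates, their observer applies it on consecutive intervals and runs a system copy between the updates.

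For $\Sigma=\Sigma[a,b]$ define
$$\alpha_N(\mu)=\max\{e^{-\mu t_N}|x(t_N^-)| : \sigma\in\Sigma,\ x\text{ silent on }[0,t_N),\ |x(0^-)|\le1\}.$$
The maximum exists by (2) and compactness, and $\alpha_{N+N'}(\mu)\le\alpha_N(\mu)\alpha_{N'}(\mu)$. The next result shows that the interval approach loses nothing on this class.

**Proposition 6.** *Let $\Sigma=\Sigma[a,b]$.*

1. *We have $\lambda^*<\mu$ if and only if $\alpha_N(\mu)<1$ for some $N$. In that case the observer of Tanwani and Trenn, with exact local estimates and an update every $N$ switches, has rate $\mu$.*
2. *The following are equivalent: $\lambda^*<0$; system (1) is uniformly interval-detectable for every $\sigma\in\Sigma$; system (1) is detectable for every $\sigma\in\Sigma$.*
3. *If the coefficients are rational, then $\lambda^*$ is $-\infty$ or an upper semicomputable real.*

**Proof.** Throughout we use that transition matrices over a bounded number of dwell intervals are uniformly bounded. In particular, $\lambda^*<\infty$.

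(1) If $\omega(t)\le ce^{\mu't}$ with $\mu'<\mu$, then $\alpha_N(\mu)\le ce^{-(\mu-\mu')aN}\to0$. Conversely, if $\alpha_N(\mu)<1$, then $\alpha_N(\mu')\le1$ for some $\mu'<\mu$. After the $j$th update, the error of the observer is then at most $e^{\mu't_{jN}}$ times the initial error. Between updates it grows by a bounded factor. The observer therefore has rate $\mu'$.

(2) Let $\lambda^*<0$, and choose $N$ and $\alpha\in(0,1)$ with $\alpha_N(0)\le\alpha$. For large $L$, every solution silent on $[t_j,t_{j+N})$ satisfies there
$$|x(t^+)|\le\alpha\, e^{L(t_{j+N}-t)}|x(t_j^-)|.$$
In the last dwell interval this follows by running the flow backwards from $x(t_{j+N}^-)$. Before it, it follows from $t_{j+N}-t\ge a$. This gives uniform interval-detectability, which implies detectability.

Now assume detectability for every $\sigma$. We claim that, for some $N_0$, every solution silent on $[0,t_{N_0})$ has $|x(t_k^-)|\le\frac12|x(0^-)|$ for some $1\le k\le N_0$. Otherwise take counterexamples with $|x(0^-)|=1$ and $N_0\to\infty$. Along a subsequence the initial value, each mode and each dwell time converge. By (2), the limit is silent on $[0,\infty)$ and has $|x(t_k^-)|\ge\frac12$ for all $k$, a contradiction. Repeated use of the claim gives $\alpha_N(0)\le c\,2^{-\lfloor N/N_0\rfloor}$, so $\lambda^*<0$.

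(3) Choose rational matrices $H_p$ with kernel $\mathcal W_p$. The inequality $\alpha_N(\mu)<1$ holds if and only if, for each admissible mode sequence $p_0,\dots,p_{N-1}$, the function
$$\max\Big\{\sum_{k<N}|H_{p_k}x(t_k^-)|,\ 1-e^{-\mu t_N}|x(t_N^-)|\Big\}$$
has a positive minimum over dwell times in $[a,b]^N$ and $|x(0^-)|\le1$. For rational $\mu$ this minimum can be computed to any accuracy, using a grid and a Lipschitz bound. Trying all pairs $(N,\mu)$ in parallel thus enumerates the rationals above $\lambda^*$. ∎

## 4. Embedding programs in the zero-output dynamics

Fix an affine program and a standard class $\Sigma$. If $\Sigma=\Sigma[a,\infty)$, put $b=a+1$. The construction has three steps.

1. Express the guards as conditions on waiting times.
2. Execute each instruction by a fixed number of rounds. A round is a linear flow of variable duration followed by a fixed, partially defined linear map.
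3. Realize the flow by the first mode and the partial map by the second.

We write
$$r=4d+3,\qquad K=r+2,\qquad T=K(a+b)+b-a.$$
Every instruction will take $K$ rounds and exactly $T$ units of time.

### 4.1. Expressing guards by waiting times

The guard $P_i$ is described by $2d+1$ inequalities $f\ge0$. Let $f_{i1},\dots,f_{i,r-1}$ be these functions $f$ together with their doubles $2f$. Put
$$f_{ir}=B-2i-\sum_{j<r}f_{ij},$$
where the integer $B\ge m$ is so large that all $f_{ir}$ are nonnegative on $[0,1]^d$. With $\varepsilon=(b-a)/B$ define
$$\rho_i=a+\varepsilon i,\qquad \ell_{ij}(z)=a+\varepsilon f_{ij}(z).$$
The $\rho_i$ are distinct and lie in $(a,b]$. For all $z$ we have
$$2\rho_i+\sum_{j=1}^r\ell_{ij}(z)+Kb=T, \tag{3}$$
$$z\in P_i\ \Longrightarrow\ \ell_{ij}(z)\in[a,b]\text{ for all }j, \tag{4}$$
$$\ell_{ij}(z)\in\{0\}\cup[a,\infty)\text{ for all }j\ \Longrightarrow\ z\in P_i. \tag{5}$$
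Both (3) and (4) follow from $\sum_jf_{ij}=B-2i$. For (5), if a defining function has $f(z)<0$, then $a+\varepsilon f(z)$ and $a+2\varepsilon f(z)$ are distinct numbers below $a$, and they cannot both be zero.

### 4.2. Executing one instruction

We define a space $V=V_0\oplus\dots\oplus V_{K-1}$, a nilpotent block-diagonal matrix $S=\bigoplus S_k$, a subspace $D=\bigoplus D_k$, and an injective linear map $\phi:D\to V$ with $\phi(D_k)\subseteq V_{k+1\bmod K}$. A *round with delay* $\tau\ge0$ is possible from $v\in V$ if $e^{S\tau}v\in D$. It then takes $v$ to $\phi(e^{S\tau}v)$.

Let $\nu(\tau)=(1,\tau,\dots,\tau^m)^\top$, and let $J$ be the nilpotent matrix with $\nu'=J\nu$. Then $e^{J\tau}\nu(\rho)=\nu(\rho+\tau)$, and any $m+1$ vectors $\nu(\tau)$ with distinct arguments are independent.

Let $U=\mathbb R^{1+d}$, with coordinates $\zeta=(\zeta_0,\dots,\zeta_d)$. Define linear maps $G_i:U\to U\times\mathbb R^r$ by
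$$G_i(1,z)=w_i\,\big(1,\ g_i(z),\ \ell_{i1}(z),\dots,\ell_{ir}(z)\big).$$
They are injective because the $g_i$ are bijective. The blocks are as follows.

*Choosing the instruction.* Let $V_0=U\otimes\mathbb R^{m+1}$, $S_0=I\otimes J$ and $D_0=\bigoplus_iU\otimes\nu(\rho_i)$, with
$$\phi\big(\zeta\otimes\nu(\rho_i)\big)=G_i\zeta\otimes\nu(-\rho_i).$$

*Erasing the choice.* Let $V_1=(U\times\mathbb R^r)\otimes\mathbb R^{m+1}$, $S_1=I\otimes J$ and $D_1=(U\times\mathbb R^r)\otimes\nu(0)$. Here $\phi$ removes the factor $\nu(0)$.

*Testing the guard.* For $1\le j\le r$, let $V_{j+1}$ consist of the vectors $(\zeta,\eta_j,\dots,\eta_r)$. The flow of $S_{j+1}$ is $\dot\eta_j=-\zeta_0$, with all other coordinates constant. Let $D_{j+1}=\{\eta_j=0\}$. For $j<r$ the map $\phi$ deletes $\eta_j$. For $j=r$ it sends $(\zeta,0)$ to $\zeta\otimes\nu(0)\in V_0$.

**Lemma 7.** *Let $\zeta\ne0$. A sequence of $K$ rounds with delays in $\{0\}\cup[a,\infty)$ is possible from $\zeta\otimes\nu(0)\in V_0$ if and only if, for some $i$, we have $\zeta=\zeta_0(1,z)$ with $z\in P_i$, and the delays are*
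$$\rho_i,\ \rho_i,\ \ell_{i1}(z),\dots,\ell_{ir}(z). \tag{6}$$
*The result is $w_i\zeta_0\,(1,g_i(z))\otimes\nu(0)$.*

**Proof.** The first round requires $\nu(\tau)\in\operatorname{span}\{\nu(\rho_1),\dots,\nu(\rho_m)\}$, that is, $\tau=\rho_i$ for some $i$. The second requires $\nu(\tau-\rho_i)$ to be a multiple of $\nu(0)$, that is, $\tau=\rho_i$. It produces $G_i\zeta$.

If $\zeta_0=0$, the remaining flows leave the state unchanged, so the last $r$ coordinates of $G_i\zeta$ must vanish. By the box inequalities, these include nonzero multiples of $\zeta_1,\dots,\zeta_d$. This contradicts $\zeta\neq0$.

Hence $\zeta=\zeta_0(1,z)$ with $\zeta_0\ne0$. The $j$th test requires $w_i\zeta_0(\ell_{ij}(z)-\tau)=0$, and (5) gives $z\in P_i$. The converse follows from (4) and the same computation. ∎

### 4.3. Realizing the rounds by two modes

We need a flow on a larger space whose only returns to $V$ are given by $\phi$ and its powers.

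Since all $\rho_i$ are positive, $U\otimes\nu(0)$ is a complement of $D_0$ in $V_0$. Choose a rational block-diagonal projector $Q$ of $V$ onto $D$ which vanishes on this complement, and put
$$F=\phi Q,\qquad H=I-Q.$$
The map $F$ sends each block into the next, and it annihilates $F(V_{K-1})=U\otimes\nu(0)$. Thus $F^{K+1}=0$.

Let $X$ be the space of $V$-valued polynomials in $s$ of degree at most $2K+1$. Define $\iota:V\to X$ by
$$\iota(v)(s)=\sum_{j=0}^{K}(s-jb)^{2K+1}HF^jv.$$

**Lemma 8.** *The map $\iota$ is injective. For $v\ne0$ and $\tau>0$, the polynomial $\iota(v)(\cdot+\tau)$ lies in $\iota(V)$ if and only if $\tau=kb$ for an integer $k\ge1$ and $\phi^k(v)$ is defined. It then equals $\iota(\phi^k(v))$.*

**Proof.** By the Vandermonde determinant, any $2K+2$ polynomials $(s-c)^{2K+1}$ with distinct $c$ are independent. If $\iota(v)=0$, then $F^jv\in\ker H=D$ for $0\le j\le K$. So $\phi^{K+1}(v)=F^{K+1}v=0$, and $v=0$ because $\phi$ is injective.

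If $\tau$ is not a multiple of $b$, the $2K+2$ numbers $jb-\tau$ and $jb$ are distinct. Then $\iota(v)(\cdot+\tau)\in\iota(V)$ forces $v=0$. If $\tau=kb$, then $F^{K+1}=0$ gives
$$\iota(v)(s+kb)=\iota(F^kv)(s)+\sum_{0\le j<k,\ j\le K}\big(s+(k-j)b\big)^{2K+1}HF^jv.$$
By independence, this lies in $\iota(V)$ exactly when $F^jv\in D$ for all $j<k$. That is the condition for $\phi^k(v)$ to be defined, and then $F^kv=\phi^k(v)$. ∎

Identify $V$ with $\iota(V)$ and let $q=\dim V$. Extend the standard basis of $V$ to a rational basis of $X$, and add one further coordinate. This identifies $X\times\mathbb R$ with $\mathbb R^n$, whose Euclidean norm we use. Define two nilpotent matrices.

- $\bar A_1$ acts as $S$ on the first $q$ coordinates. On the others it is the chain of integrators $\dot x_{q+1}=0$ and $\dot x_l=x_{l-1}$ for $q+2\le l\le n$.
- $\bar A_2$ acts as $d/ds$ on $X$ and as zero on the last coordinate. Its flow on $X$ is translation.

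For a rational $\gamma$, the system is
$$\dot x=A_\sigma x,\qquad y=x_n,\qquad A_p=\bar A_p+\gamma I\quad(p=1,2). \tag{7}$$
Its unobservable subspaces are $\mathcal W_1=V$ and $\mathcal W_2=X$. The matrices are rational and can be computed from the program, $a$, $b$ and $\gamma$. The dimension $n$ depends only on $d$ and $m$.

**Theorem 9.** *System (7) has the following properties.*

1. *For every run of length $1\le L\le\infty$ there are $\sigma\in\Sigma$ and a nonzero solution, silent on $[0,LT)$, such that for all finite $k\le L$*
$$|x(kT)|\ge(d+1)^{-1/2}\,e^{\gamma kT}\,w_{i_0}\cdots w_{i_{k-1}}\,|x(0)|.$$
*If $\Sigma=\Sigma[a,b]$, then $kT=t_{2Kk}$.*
2. *If, for some $c$ and $\mu>0$, all runs of any finite length $k$ have weight at most $ce^{\mu kT}$, then $\lambda^*(\Sigma)\le\gamma+\mu$.*
3. *If the system is unobservable for some $\sigma\in\Sigma$ with infinitely many switches, then there is an infinite run. If $\sigma$ is eventually periodic, so is the sequence of instructions of this run.*
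4. *If the lengths of runs are bounded, there is an $N$ such that, for all $\sigma\in\Sigma$, only the zero solution is silent on an interval $[0,t)$ containing $N$ switches.*

**Proof.** The shift by $\gamma I$ multiplies solutions by $e^{\gamma t}$, so we may take $\gamma=0$.

For (1), start from $x(0)=(1,z_0)\otimes\nu(0)$. For each instruction and each delay $\tau$ in (6), apply mode 1 for time $\tau$ and then mode 2 for time $b$. Continue admissibly if the run is finite. By (4), the signal belongs to $\Sigma$. Zero delays occur only if $a=0$, and they merely join two intervals of mode 2. By Lemmas 7 and 8 and by (3), the solution is silent and
$$x(kT)=w_{i_0}\cdots w_{i_{k-1}}\,(1,z_k)\otimes\nu(0).$$
Since $|(1,z_0)|\le\sqrt{d+1}$, the estimate follows.

For the other claims, consider any $\sigma\in\Sigma$ and any nonzero solution silent on $[0,t)$. It lies in $V$ whenever mode 1 is active. By Lemma 8, an interval of mode 2 between two intervals of mode 1 has length $kb$ and acts as $\phi^k$. Cut it into $k$ pieces of length $b$, separated by intervals of mode 1 of length zero. From the first to the last switch into mode 1, the solution is then a sequence of rounds with delays in $\{0\}\cup[a,\infty)$. At most two intervals of constant mode precede this part, and at most two follow it.

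At the start of these rounds, decompose the state into its components in $V_0,\dots,V_{K-1}$. Because $S$, $D$ and $\phi$ respect the blocks, each component passes through all the rounds separately. A nonzero component stays nonzero, and after at most $K$ rounds it has the form $\zeta\otimes\nu(0)\in V_0$. By Lemma 7 and (3), it then executes a run, using $K$ rounds and time $T$ per instruction, until fewer than $K$ rounds remain.

This proves (4). With $t=\infty$ it also proves the first part of (3). If $\sigma$ is eventually periodic, so is the sequence of delays. The instructions can be read off from every $K$th delay, which gives the second part.

For (2), nilpotency gives $\|e^{\bar A_ps}\|\le c'e^{\mu s}$ for all $s\ge0$. Outside its run, each component is propagated through at most $4K+4$ intervals of constant mode. During a run of length $k\ge1$, its norm is multiplied by the weight times $|(1,z_k)|/|(1,z_0)|$. This ratio is bounded because $z_k\in\bigcup_ig_i(P_i)$. Summing over the $K$ components gives $|x(t)|\le c''e^{\mu t}|x(0)|$, with $c''$ independent of $\sigma$ and $t$. Now apply Lemma 5. ∎

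## 5. Attainable rates and length of detectability intervals

The optimal rate accounts for every initial state. We therefore need programs that behave correctly from every configuration, including those that no proper computation reaches.

Consider a Turing machine $\mathcal M$ without input which writes a finite or infinite output sequence over $\{0,1,?\}$. It tests a number $\theta\in[0,1]$ as follows. Start with some $\xi\in[0,1]$, and replace $\xi$ by $(\xi+\beta)/2$ whenever the bit $\beta$ is written. The test fails if "?" is written while $\theta>\xi$, or if $\mathcal M$ halts.

We say that $\mathcal M$ *accepts* $\theta$ if the test never fails, whatever the initial $\xi$. It *rejects* $\theta$ if there is a time by which the test has failed for every initial $\xi$. The next lemma is proved in the Appendix.

**Lemma 10.** *There is an integer $m$ with the following property. From $\mathcal M$ and an integer $W\ge2$ one can compute an affine program in dimension $10$ with $m$ instructions, all leaving one coordinate $\theta$ unchanged, such that:*

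1. *If $\mathcal M$ accepts $\theta$, there is an infinite run with this value of $\theta$. If $\mathcal M$ rejects $\theta$, there is none.*
2. *Every run of length $k\ge1$ has weight between $W^{k\theta-2}$ and $W^{k\theta+2}$.*
3. *No infinite run has an eventually periodic sequence of instructions.*
4. *If $\mathcal M$ writes no output and makes at least $k$ steps, there is a run of length $k$ and weight $W^k$.*

From now on, $n$, $K$ and $T$ are the constants of Section 4 for $d=10$ and this $m$. Thus $n$ is an absolute constant, and $T$ depends only on $\Sigma$.

**Theorem 11.** *Let $\Sigma$ be a standard class, $\lambda$ an upper semicomputable real, and $\gamma<\lambda$ a rational. There are $A_1,A_2\in\mathbb Q^{n\times n}$, each with the single eigenvalue $\gamma$, such that the system $\dot x=A_\sigma x$, $y=x_n$ satisfies*
$$\lambda^*(\Sigma)=\lambda$$
*and is observable for every eventually periodic $\sigma\in\Sigma$ with infinitely many switches.*

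*In particular, for each class $\Sigma[a,b]$, the finite optimal rates of systems (1) with rational coefficients are exactly the upper semicomputable reals.*

**Proof.** Choose an integer $W\ge2$ such that
$$\theta^*=\frac{(\lambda-\gamma)T}{\ln W}\in(0,1).$$
This number is upper semicomputable. Hence a machine can generate, for $k=1,2,\dots$, binary fractions $\theta_k=0.\beta_1\dots\beta_l$ with $l\ge k$, such that $\theta_k\ge\theta^*$ and $\theta_k\to\theta^*$. For each $k$, let $\mathcal M$ write $\beta_l,\dots,\beta_1$ and then "?". At that moment $\theta_k\le\xi\le\theta_k+2^{-k}$. So $\mathcal M$ accepts every $\theta\le\theta^*$ and rejects every $\theta>\theta^*$. Take the program of Lemma 10 and the corresponding system (7).

There is an infinite run with $\theta=\theta^*$. By Lemma 10(2) and Theorem 9(1),
$$\omega(kT)\ge11^{-1/2}\,W^{-2}\,e^{\lambda kT}\qquad\text{for all }k\ge1.$$
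Hence $\lambda^*\ge\lambda$.

Let $\theta^*<\theta'<1$. By Lemma 3, the runs with $\theta\ge\theta'$ have bounded length. So all runs of length $k$ have weight at most $cW^{k\theta'}$, for some constant $c$. Theorem 9(2) gives $\lambda^*\le\gamma+\theta'(\ln W)/T$. Letting $\theta'\downarrow\theta^*$ yields $\lambda^*\le\lambda$.

Observability follows from Theorem 9(3) and Lemma 10(3). The last statement follows with Proposition 6(3). ∎

For $\gamma<0<\lambda$, both modes are Hurwitz and each nonconstant periodic signal of the class allows exact reconstruction in finite time. Nevertheless, the worst-case error of every observer grows exponentially.

**Theorem 12.** *Let $\Sigma$ be a standard class. From a Turing machine $\mathcal M$ without input or output, one can compute a system of the form (7) in dimension $n$, with $\gamma=-1$, such that the following holds.*

1. *If $\mathcal M$ does not halt, then $\lambda^*(\Sigma)\ge1$, and the system is not detectable for some $\sigma\in\Sigma$.*
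2. *If $\mathcal M$ halts after $h\ge1$ steps, then $\lambda^*(\Sigma)\le-1$ and $\omega(hT)\ge e^{hT}$. If moreover $\Sigma=\Sigma[a,b]$, then the system is observable for all $\sigma\in\Sigma$ and $\lambda^*=-\infty$, but $\alpha_N(0)>1$ for $1\le N\le h$.*

**Proof.** Use Lemma 10 with an integer $W\ge4e^{2T}$. If $\mathcal M$ does not halt, it accepts $\theta=1$. Lemma 10 and Theorem 9(1) then give a solution, silent on $[0,\infty)$, with $|x(kT)|\ge ce^{kT}$ for some $c>0$. This proves (1).

If $\mathcal M$ halts, it rejects every $\theta$, so the lengths of runs are bounded by Lemma 3. Theorem 9(2) applies with every $\mu>0$ and gives $\lambda^*\le-1$. For $\Sigma[a,b]$, Theorem 9(4) gives observability and $\omega(t)=0$ for large $t$.

Lemma 10(4) and Theorem 9(1) provide, for each $1\le k\le h$, a nonzero solution silent on $[0,kT)$ with
$$|x(kT)|\ge11^{-1/2}\,(We^{-T})^k\,|x(0)|\ge e^{kT}|x(0)|.$$
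This gives the bound on $\omega$. For $\Sigma[a,b]$ and $N\le h$, it also gives $\alpha_N(0)^{2K}\ge\alpha_{2KN}(0)\ge e^{NT}>1$. ∎

**Corollary 13.** *Fix a standard class $\Sigma$. Consider the systems $\dot x=A_\sigma x$, $y=x_n$ with two rational Hurwitz matrices of size $n$.*

1. *Detectability for all $\sigma\in\Sigma$ is undecidable. No algorithm distinguishes $\lambda^*\le-1$ from $\lambda^*\ge1$.*
2. *If $\Sigma=\Sigma[a,b]$, observability for all $\sigma\in\Sigma$ is undecidable, and so is uniform interval-detectability for all $\sigma\in\Sigma$.*
3. *Let $\Sigma=\Sigma[a,b]$, and restrict attention to systems observable for all $\sigma\in\Sigma$. No total computable function of $(A_1,A_2)$ bounds the least $N$ such that $[0,t_N)$ is a detectability interval for all $\sigma\in\Sigma$. The same holds for the optimal peak amplification $\sup_t\omega(t)$.*

**Proof.** A negative optimal rate implies detectability by Lemma 5. By Theorem 12 and Proposition 6(2), an algorithm for (1) or (2) would therefore decide the halting problem. Either bound in (3) would give a computable bound on $h$, which would also decide it. ∎

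**Remark 14 (Purely impulsive outputs).** In mode 1 of (7), replace the last $n-q$ equations by
$$0=x_{q+1},\qquad \dot x_l=x_{l+1}\quad(q<l<n).$$
Keep $y=x_n$ in mode 1 and set $y=0$ in mode 2. This is a regular switched DAE. Its output vanishes except for the impulses
$$y[t_k]=-\sum_{q<l<n}x_l(t_k^-)\,\delta_{t_k}^{(n-1-l)}$$
at the times when mode 1 begins. Its silent solutions are those of (7), plus a term $ce^{\gamma t}$ in the last coordinate which disappears when mode 1 first begins. The statements on optimal rates and detectability in Theorems 11 and 12 therefore also hold for this DAE.

**Remark 15 (Excluding exceptional signals).** Silent solutions of (7) require exact relations between dwell times. If measurement noise is present, discarding these signals does not help. Suppose that, on a set of signals which approximates every finite initial part of every signal in $\Sigma[a,b]$, an observer satisfies
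$$|\widehat x(t)-x(t)|\le ce^{\mu t}|\widehat x_0-x(0)|+g(t)\sup_{[0,t)}|v|,$$
where $v$ is additive output noise and $c,g$ do not depend on the signal. Let $x$ be silent on $[0,t)$ for some $\sigma\in\Sigma[a,b]$, and let $x'$ have the same initial value under a nearby signal of that set. Noise can cancel the outputs of $\pm x'$, so $|x'(t)|\le ce^{\mu t}|x(0)|+g(t)\sup_{[0,t)}|x_n'|$. Letting the signal tend to $\sigma$ gives $\omega(t)\le ce^{\mu t}$, and hence $\mu\ge\lambda^*$.

## 6. Conclusion

For rational systems with dwell times in a rational interval $[a,b]$, $0<a<b$, the interval approach of Tanwani and Trenn eventually certifies every rate above the optimal one. It cannot be supplemented by a computable stopping rule or a computable bound on the interval length, and no other method can compute the optimal rate in general. Two modes and one output suffice for these obstructions. We have not optimized the dimension, and the smallest dimension in which they occur is not determined here.

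## Appendix. Proof of Lemma 10

### A.1. Registers and operations

A stack over the alphabet $\{0,\dots,g-1\}$ is stored as a number $s\in[0,1]$. Pushing $j$ is the map $s\mapsto(2j+s)/(2g)$. The top symbol is $j$ if $s\in[2j/(2g),(2j+1)/(2g)]$, and popping it is the inverse map. These intervals are disjoint. If $s$ lies in none of them, an attempt to read the stack *blocks*, meaning that no instruction applies. Pushing a fixed word, however long, is a single affine bijection.

Fix a deterministic universal machine $\mathcal U$ with two stacks. Each transition is selected by the state and the two top symbols. It updates the state and either pushes a symbol, pops a symbol, or writes an output symbol. By the standard simulation of a tape by two stacks, we can compute from $\mathcal M$ a word $w$ with the following property. Started in its initial state with stacks $w\#$ and $\#$, top on the left, $\mathcal U$ never pops $\#$ and writes the same output as $\mathcal M$. It halts if and only if $\mathcal M$ does, and not in fewer steps.

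The ten registers are:

- a control register;
- the two stacks of $\mathcal U$, a record stack $R$, and two counting stacks $L_0,L_1$;
- four real numbers $\theta,\xi,\psi,\kappa$.

The control register takes finitely many rational values. They encode the position in the procedure below, a parity $p\in\{0,1\}$ and the state of $\mathcal U$. Each instruction requires one such value and translates it to the next. Every guard requires all registers to lie in $[0,1]$. We ignore $\psi$ and $\kappa$ until Section A.4.

We use four operations.

- OPEN pushes the state of $\mathcal U$ on $R$, pushes $w\#$ and $\#$ on the stacks of $\mathcal U$, and sets $\mathcal U$ to its initial state.
- CLOSE pops a state from $R$, restores it, and applies the inverses of the other two pushes.
- STEP performs one transition of $\mathcal U$ and pushes its name on $R$. An output bit $\beta$ acts by $\xi\mapsto(\xi+\beta)/2$. The output "?" adds the guard $\theta\le\xi$. If $\mathcal U$ has halted, STEP blocks.
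- UNDO pops the name of a transition from $R$, applies the inverse of its affine map, and restores its source state.

The program is the following recursive procedure, in which • is a stack symbol.

```
Check(p):
1   OPEN
2   while top(L[1-p]) = • :
3       Check(1-p);  move • from L[1-p] to L[p];  STEP
4   while top(L[p]) = • :
5       UNDO;  move • from L[p] to L[1-p]
6       Check(1-p);  require top(L[1-p]) = •
7   CLOSE;  return
```

A call of Check($p$) pushes its return address on $L_p$ and sets the parity to $p$. The two possible addresses are the positions just after the calls in lines 3 and 6. A return pops such an address from $L_p$, flips the parity and jumps there. A move or return blocks if the symbol it needs is absent.

Every operation, test, move, call and return is executed in one instruction, with separate instructions for the finitely many control values and symbols read. These instructions have the form required in Definition 2. Their number does not depend on $w$, and at most one applies to any configuration.

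Let $c_p\in\mathbb N\cup\{\infty\}$ be the number of consecutive symbols • that can be popped from $L_p$. The *argument* of a call of Check($p$) is the value of $c_{1-p}$ when the call is made. At the start of the call $c_p=0$, because the return address is on top of $L_p$.

### A.2. Calls and existence of runs

We claim that a call with finite argument $k$ either blocks after finitely many instructions, or returns with all stacks, $\xi$ and the state of $\mathcal U$ restored.

Use induction on $k$, and suppose that the call does not block. The first loop makes calls with arguments $0,\dots,k-1$, which restore the data by the induction hypothesis. Between them it performs the first $k$ transitions of $\mathcal U$ on $w$. The second loop undoes these transitions in reverse order, moves the symbols • back, and makes calls with arguments $k-1,\dots,0$. Finally CLOSE undoes OPEN. This proves the claim. Likewise, a call with infinite argument performs the successive transitions of $\mathcal U$ for as long as it does not block.

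Now start with a call of infinite argument, by setting the relevant stack to the fixed point of the map that pushes •. Every stack read during this call has the symbol required by the description above. Blocking is therefore possible only at a STEP, and only when the test of $\theta$ fails for some initial $\xi$.

If $\mathcal M$ accepts $\theta$, this run is infinite. If $\mathcal M$ writes no output and makes at least $k$ steps, the run cannot block before $k$ STEPs have been performed, so its length is at least $k$.

### A.3. Runs from arbitrary configurations

Suppose that $\mathcal M$ rejects $\theta$. Then there is a $k_0$ such that, for every initial $\xi$, one of the first $k_0$ STEPs of the computation on $w$ is impossible. By Section A.2, every call with argument at least $k_0$ blocks.

Assume that an infinite run with this $\theta$ exists, starting from any configuration. Every call made during the run has argument less than $k_0$, and it returns with the data restored. Regard each outermost call, together with its return, as a single step. An infinite sequence of steps remains.

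In this sequence, the arguments of successive calls increase by one during the first loop and decrease by one during the second. They lie in $\{0,\dots,k_0-1\}$, so each loop is left after finitely many iterations. Hence the sequence contains infinitely many returns. At each of them $c_p=0$. Let $s_j$ be the value of $c_{1-p}$ at the $j$th return.

After this return the parity is $p'=1-p$, and $c_{p'}=s_j$. At both return addresses the next instruction requires a • on top of $L_{1-p'}$. Therefore $c_0+c_1\ge s_j+1$. This sum stays constant until the next return, at which $c_{p'}=0$. Thus
$$s_{j+1}\ge s_j+1.$$

On the other hand, between the two returns the second loop must bring $c_{p'}$ from a value of at least $s_j$ down to zero. If $s_j\ge1$, it makes a call with argument at least $s_j-1$. Hence $s_j\le k_0$ for all $j$, a contradiction.

### A.4. Weights and aperiodicity

Add the condition $\kappa\ge1/6$ to every guard. Replace each instruction by four, combining it with one choice from each of the following pairs:
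$$\psi\mapsto\psi+\theta\ \text{ with weight }1,\qquad\text{or}\qquad\psi\mapsto\psi+\theta-1\ \text{ with weight }W;$$
$$\kappa\mapsto2\kappa,\qquad\text{or}\qquad\kappa\mapsto\kappa/3.$$
The maps remain affine bijections. Some choice always keeps $\psi\in[0,1]$ and $\kappa\in[1/6,1]$. So every run of the previous program extends to a run of the new one, and every new run restricts to a previous one. Sections A.2 and A.3 now give (1). For $\theta=1$ the weight $W$ can be chosen at every step, which gives (4).

If a run of length $k$ uses the weight $W$ exactly $j$ times, then $\psi_k=\psi_0+k\theta-j$. Since $\psi_0\in[0,1]$ and $\psi_k\in[-1,2]$, we get $|j-k\theta|\le2$. This is (2).

Finally, along an eventually periodic sequence of instructions, each period would multiply $\kappa$ by the same factor $2^i3^{-j}\ne1$. Then $\kappa$ would leave $[1/6,1]$, which proves (3). ∎
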